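# Hiders' Game with Convex Costs and Cover Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Covert agents want well-connected partners, yet each partner makes them more visible. Polevoy and Michalak modelled this as a network formation game with a linear cost of visibility, whose best stable network is one clique plus isolated nodes. We study the game with arbitrary convex costs, including hard budgets, and with pre-existing cover contacts. Players form only their own links and do not introduce third parties to each other.

We prove that if cutting a link costs $4$, then a network stable against all individuals and pairs always exists, whatever the number of players and their costs. For coalitions of size $k\ge2$, a cost of $(k-1)^2+3$ suffices. Some cost is necessary: when cuts are free, deciding whether a pairwise Nash stable network exists is NP-complete, even without cover contacts. With cover contacts, finding the guaranteed network is PPAD-complete for every fixed $k$, already for linear costs with budgets. It stays PPAD-hard when a cut costs $n^{1-\varepsilon}$, where $n$ is the number of players. Finally, for linear costs with budgets, we find a network stable against pairs in polynomial time, for any positive cost of cutting, provided that more cautious players have no larger budgets and no more cover contacts.

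## 1 Introduction

An informant is useful because of whom she knows, and she is caught for the same reason. Members of an underground movement face the same trade-off. Much of the work on evading social network analysis asks how one evader should rewire her surroundings [2]. Polevoy and Michalak [1] asked what network emerges when several evaders act at once. In their *hiders' game*, a player earns the sum of her neighbours' degrees and pays a personal constant for each link of her own.

With this linear cost, every link makes other links more attractive. The pairwise Nash stable networks then form a lattice, whose greatest element is a clique together with isolated nodes [1]. Such hiders hardly hide. Polevoy and Michalak recognise this limitation and suggest bounding the number of connections. They also suggest letting players start with connections and be reluctant to alter them, as changes attract attention.

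Consider a courier who can safely maintain three secret contacts. When a better connected partner appears, she drops her worst one. That partner becomes less attractive, loses further contacts and looks for replacements, which displaces other people. Everybody ranks partners by degree, but the ranking is itself the outcome of their choices. Monotonicity is lost, and the basic questions reopen. Does a stable network exist, and can the hiders find one?

We answer both questions for arbitrary convex costs of visibility. A player may have *cover contacts*, such as relatives and colleagues, which count towards her degree. Cutting a link has a *severance cost* $\delta$. Adding a link carries no such friction, and budgets are never relaxed. We omit one action of [1], namely introducing two passive neighbours to each other.

Table 1 lists the results. In Section 3 we prove that a severance cost depending only on the coalition size guarantees a stable network. For pairs this cost is $4$, the worth of a neighbour with four contacts, although a link may be worth $n-1$ or more. We also show that the cost cannot be dropped. Section 4 proves that the guaranteed network is hard to find when players have cover contacts. Section 5 gives an efficient algorithm for a natural class, where a common budget and no cover contacts lead to separate cells. Sections 6–8 cover related work, recommendations and open questions.

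| Sec. | Setting | Severance cost | Result |
|---|---|---|---|
| 3.1 | Convex costs, any cover, coalitions of size $k\ge 2$ | $\delta\ge (k-1)^2+3$ | A stable network exists, and the search is in PPAD (Thm. 1) |
| 3.2 | Convex costs, no cover, pairwise Nash stability | $\delta<1/2$ | Existence is NP-complete (Thm. 2) |
| 4 | Cover, with budgets and pair deviations, or with two cost rates and pairwise Nash stability | constant or $n^{1-\varepsilon}$ | The search is PPAD-hard (Thm. 3) |
| 5 | Budgets and cover aligned with caution, pair deviations | $\delta>0$ | Polynomial algorithm (Thm. 4) |

*Table 1: The main results.*

Overall, we obtain an existence theorem for a class of network formation games with indivisible links in which exactly stable networks can be absent, and we determine the complexity of finding what it promises.

## 2 Our Model

**2.1 The game:** The players are $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has $w_i\ge0$ ***cover contacts***, which are fixed links to non-players. A ***network*** $G$ is a simple graph on $N$. We write $\mathcal N(i)$ for the neighbours of $i$ in $G$ and $e_i=|\mathcal N(i)|$ for their number. The ***degree*** of $i$ is $d_i=w_i+e_i$.

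The $\ell$-th link of player $i$ costs her $a_i(\ell)$, where
$$0=a_i(0)\le a_i(1)\le\dots\le a_i(n)\le\infty .$$
Her utility is
$$u_i(G)=\sum_{j\in \mathcal N(i)}d_j-\sum_{\ell=1}^{e_i}a_i(\ell).$$
Only networks in which all costs are finite are allowed. In computational statements, finite costs are rational and the $w_i$ are written in unary.

Taking $a_i(\ell)=\alpha_i$ for $\ell\ge1$ and $w_i=0$ gives the game of [1] without non-players. A passive target of infiltration, who accepts every link, can be modelled as a player with zero costs.

A ***two-rate*** player pays $\alpha_i$ for each of her first $b_i$ links and a finite $\beta_i\ge\alpha_i$ for each further link. A ***budgeted*** player pays $\alpha_i$ for each of her first $b_i$ links and cannot have more.

**2.2 Solution concepts:** A coalition may add links between its members and cut links that touch a member. If it turns $G$ into $G'$, the ***gain*** of member $i$ is
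$$u_i(G')-u_i(G)-\delta\,|\mathcal N_G(i)\setminus \mathcal N_{G'}(i)|,$$
where $\delta\ge0$ is the ***severance cost***. The deviation is ***profitable*** if no member's gain is negative and some member's gain is positive.

**Definition 1.** A network is ***$(k,\delta)$-stable*** if no coalition of at most $k$ players has a profitable deviation, and no two players profit from merely adding the link between them.

For $\delta=0$, this is the pairwise $k$-strong Nash stability of [1]. The case $k=1$ is pairwise Nash stability, and $k=2$ also lets a pair replace old partners by each other. Stability is preserved when $k$ decreases or $\delta$ increases. Since marginal costs are nondecreasing, we have the following.

**Observation 1.** No single player profits from cutting links if and only if $d_j+\delta\ge a_i(e_i)$ for all $i$ and all $j\in \mathcal N(i)$. Merely adding the link $ij$ gives $i$ the gain $d_j+1-a_i(e_i+1)$.

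In particular, $(1,0)$-stability coincides here with the pairwise stability of Jackson and Wolinsky [3].

## 3 Existence of Stable Networks

**3.1 A small severance cost suffices:** We begin with the main positive result.

**Theorem 1.** *Let $k\ge2$ and $\delta\ge(k-1)^2+3$. For all convex costs and all numbers of cover contacts, a $(k,\delta)$-stable network exists. Finding one is in PPAD.*

The idea is to let players judge each other by fixed *reputations* instead of degrees. For fixed reputations, a potential with exponentially growing weights selects networks that no group wants to alter. A fixed point makes the reputations agree with the degrees on average over several such networks. An exchange argument then yields a single network that agrees with the reputations for all players at once, up to about one link.

We may assume that $k\le n$ and $\delta=(k-1)^2+3$. We may also lower every marginal cost above $A=\max_i w_i+n+\delta$ to $A$. Indeed, by Observation 1, nobody pays the rate $A$ in a stable network of the modified game, and deviations are no cheaper in the original game.

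Let $\varphi:[0,\infty)\to[1,\infty)$ satisfy $\varphi(t/4)=4^t$ for integers $t\ge0$ and be linear in between. It is increasing, and $\varphi(x+1/4)=4\varphi(x)$. For reputations $r\in[0,\infty)^n$, define
$$\Phi_r(G)=\sum_{ij\in G}\varphi(r_i+r_j)-\sum_{i\in N}\sum_{\ell=1}^{e_i}\varphi\big(r_i+a_i(\ell)\big).$$
Call $G$ ***near-optimal*** for $r$ if $\Phi_r(G)>\max\Phi_r-1$. The ***cutoff*** of $i$ is
$$\tau_i=\min\big(\{a_i(e_i+1)\}\cup\{r_j:j\in \mathcal N(i)\}\big).$$
We say that $i$ ***refuses*** $j$ if $r_j<\tau_i+1/4$.

**Lemma 1.** *Let $G$ be near-optimal for $r$.*

*(a) If $ij\in G$, then $r_j>a_i(e_i)-1/4$.*

*(b) If $ij\notin G$, then one of $i,j$ refuses the other.*

*Proof.* If (a) fails, deleting $ij$ loses $\varphi(r_i+r_j)$ and saves at least $\varphi(r_i+a_i(e_i))\ge4\varphi(r_i+r_j)$. So $\Phi_r$ rises by at least $3$.

If (b) fails, add $ij$. If $\tau_i$ is the reputation of a neighbour of $i$, also delete the link from $i$ to that neighbour, and treat $j$ likewise. At $i$ we lose $\varphi(r_i+\tau_i)\le\varphi(r_i+r_j)/4$, either as the weight of the deleted link or as a new cost term. The same bound holds at $j$, and the other players' cost terms can only disappear. So $\Phi_r$ rises by at least $\varphi(r_i+r_j)/2\ge2$. ∎

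Put $\sigma=(k-1)^2+3/2$. Reputations should overstate degrees by about $\sigma$.

**Lemma 2.** *If $G$ is near-optimal for $r$ and $|d_i+\sigma-r_i|\le5/4$ for all $i$, then $G$ is $(k,\delta)$-stable.*

*Proof.* Let $\lambda_i=\max\{\tau_i,a_i(e_i)\}$. Then $a_i(e_i)\le\lambda_i\le a_i(e_i+1)$, and Lemma 1(a) gives $\tau_i\le\lambda_i\le\tau_i+1/4$. Consequently,
$$d_j\ge\tau_i-\sigma-\tfrac54\ge\lambda_i-\delta\qquad\text{if }j\in \mathcal N(i),\tag{1}$$
$$d_j<\tau_i-\sigma+\tfrac32\le\lambda_i-(k-1)^2\qquad\text{if }i\text{ refuses }j.\tag{2}$$

Consider a deviation to $G'$ by at most $k$ players, and mark the new quantities by primes. By convexity, the cost of $i$ changes by at least $\lambda_i(e_i'-e_i)$. So the gain of member $i$ is at most
$$\sum_{j\in \mathcal N'(i)}(d'_j-d_j)+\sum_{j\in \mathcal N'(i)\setminus \mathcal N(i)}(d_j-\lambda_i)-\sum_{j\in \mathcal N(i)\setminus \mathcal N'(i)}(d_j+\delta-\lambda_i).\tag{3}$$
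The last sum is nonnegative by (1). If no link is added, then no degree rises and nobody has a positive gain.

Otherwise, among the members with a new link, choose $i$ maximising $r_i+\tau_i$. She refuses each of her new neighbours $j$. If she did not, then $j$ would refuse her by Lemma 1(b), and adding $r_j\ge\tau_i+1/4$ to $\tau_j>r_i-1/4$ would contradict the choice of $i$.

By (2), the second sum in (3) is therefore below $-(k-1)^2$. The first sum is at most $(k-1)^2$, since only members' degrees can rise, each by at most $k-1$. Thus $i$ strictly loses. ∎

The next lemma is the rounding step. It adapts the exchange property of degree sequences [15, 16, 17] and is proved in Appendix A.

**Lemma 3.** *Given networks $G_1,\dots,G_L$, let $x_i$ be the average of $e_i(G_t)$ over $t$. One can compute in polynomial time networks $G'_1,\dots,G'_L$ such that $\sum_t\Phi_r(G'_t)\ge\sum_t\Phi_r(G_t)$ and $e_i(G'_1)\in\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$ for all $i$.*

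We now prove the theorem.

*Proof of Theorem 1.* Let $Q=\prod_i[w_i+\sigma,\;w_i+\sigma+n-1]$ and $L=8n^2$. Let $\Lambda$ be a positive integer that is a Lipschitz constant of $r\mapsto\Phi_r(G)$ on $Q$ for every $G$, in the maximum norm.

Take the grid of mesh $1/(4L\Lambda)$ on $Q$ with its standard Kuhn triangulation. For every grid point $v$, fix a maximiser $G_v$ of $\Phi_v$ and put $\Psi_i(v)=d_i(G_v)+\sigma$. Extend $\Psi$ affinely to each simplex. This is a continuous map from $Q$ to itself, so Brouwer's theorem gives a point $r$ with $\|\Psi(r)-r\|_\infty\le1/8$.

Consider the $n+1$ vertices $v$ of a simplex containing $r$. Each has $|\Phi_v(G)-\Phi_r(G)|\le1/(4L)$ for all $G$, and hence
$$\Phi_r(G_v)\ge\max\Phi_r-\frac1{2L}.$$
Round the barycentric coordinates of $r$ up or down to multiples of $1/L$, keeping their sum equal to $1$. This changes the weighted average of $e_i(G_v)$ by at most $(n+1)(n-1)/L<1/8$. Listing the networks $G_v$ with the corresponding multiplicities gives $G_1,\dots,G_L$ such that, for every $i$, the average of $d_i(G_t)+\sigma$ is within $1/4$ of $r_i$.

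Apply Lemma 3. Then $|d_i(G'_1)+\sigma-r_i|\le5/4$ for all $i$. Moreover, $\sum_t\Phi_r(G'_t)\ge L\max\Phi_r-1/2$ and no term exceeds $\max\Phi_r$, so $G'_1$ is near-optimal. By Lemma 2, it is $(k,\delta)$-stable.

Appendix A verifies that this construction places the problem in PPAD. ∎

**3.2 The severance cost is necessary:** One might hope that a finer argument would reach $\delta=0$. This fails even when the players differ only in their costs.

**Theorem 2.** *Fix $0\le\delta<1/2$. Deciding whether a $(1,\delta)$-stable network exists is NP-complete, even with finite convex costs and no cover contacts.*

The obstruction is a player who needs insignificant neighbours to attract an important one, but drops them once she has succeeded. In our construction, such players can settle only in groups of prescribed sizes.

*Proof.* Membership in NP follows from Observation 1. We reduce from Exact Cover by 3-Sets [21]. Let the universe be $U$, with $|U|$ divisible by $3$. Number the triples $S_5,\dots,S_{F-1}$, and assume that every element lies in some triple.

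We use costs $a_i(\ell)=m_i(\ell)-1/2$ with positive integer *demands* $m_i(\ell)$. By Observation 1, stability is equivalent to the following two conditions.

- (D1) Every neighbour $j$ of a player $i$ has $d_j\ge m_i(d_i)$.
- (D2) No non-adjacent $i,j$ have both $d_j+1\ge m_i(d_i+1)$ and $d_i+1\ge m_j(d_j+1)$.

For a set $T$ of indices, let $\mathrm{next}_T(\ell)$ be the least $t\in T$ with $t\ge\ell$, or $n$ if there is none. The players are these.

| Players | Demand $m_i(\ell)$ |
|---|---|
| $2$ brokers | $1$ for $\ell\le F$, then $3$ |
| $F+1$ guards | $1$ for $\ell\le F$, then $F+1$ |
| each element $i\in U$, with $T_i=\{t:i\in S_t\}$ | $1$ for $\ell\le2$, then $\mathrm{next}_{T_i}(\ell)$ |
| $t-4$ fillers for each index $t$, with $T_i=\{t\}$ | $\mathrm{next}_{T_i}(\ell)$ |
| $F(F+3)+2\lvert U\rvert+1$ leaves | $2$ for $\ell=1$, then $n$ |

Call the elements and fillers *members*. Exactly $t-1$ members have $t\in T_i$, and they form *group* $t$.

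Suppose that an exact cover exists. Join the brokers and guards in a clique. For each triple $S_t$ of the cover, make group $t$ a clique and link it to both brokers, so that its members have degree $t$. Leave everybody else isolated.

Condition (D1) is immediate. For (D2), nobody's next demand is $1$, so no isolated player is accepted. A guard rejects a member of group $t$, since $t+1<F+1$. If $t<t'$, a member of group $t'$ rejects a member of group $t$, since her next demand exceeds $t'\ge t+1$. So the network is stable.

Conversely, let $G$ be stable. By (D1), leaves have degree at most $1$ and members have degree below $F$. A neighbour of a leaf has current demand $1$, so at most $F(F+3)+2|U|$ leaves have a neighbour. Hence some leaf is isolated, and by (D2) no non-isolated player has next demand $1$. Also by (D2), at most one player among the brokers, guards and elements is isolated.

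Thus at least $F+2$ brokers and guards are non-isolated, and each of them has degree at least $F$. By (D2) they are pairwise adjacent, so their degrees exceed $F$. It follows that no guard is adjacent to a member.

A non-isolated element has degree at least $2$. Her degree cannot be exactly $2$: then (D1) would forbid a link to a non-isolated broker, and (D2) would forbid its absence. So every non-isolated member $i$ has
$$m_i(d_i)=\mathrm{next}_{T_i}(d_i)\ge\max\{d_i,5\},$$
and all her neighbours are members or brokers. For adjacent members $i,j$ we obtain
$$d_j\ge m_i(d_i)\ge d_i\ge m_j(d_j)\ge d_j .$$
Hence they have the same degree $t$, and both belong to group $t$.

An element of degree $t\ge3$ has at least $t-2$ member neighbours. Therefore she belongs to group $t$, and the whole group has degree $t$. Sorting the non-isolated elements by degree thus partitions them into triples $S_t$. At most one element is isolated and $3$ divides $|U|$, so none is isolated. This is an exact cover. ∎

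## 4 Hardness of Finding a Stable Network

The proof of Theorem 1 uses Brouwer's theorem. We now show that, with cover contacts, the problem is as hard as computing Brouwer fixed points, even for a very large severance cost.

**Theorem 3.** *Let $\delta$ be a constant, or let $\delta=n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. For players with cover contacts, it is PPAD-hard to find*

*(a) a $(1,\delta)$-stable network when all players are two-rate;*

*(b) a $(2,\delta)$-stable network when all players are budgeted.*

Together with Theorem 1, this gives the exact complexity.

**Corollary 1.** *With cover contacts, finding a $(k,\delta)$-stable network is PPAD-complete for all fixed $k\ge2$ and $\delta\ge(k-1)^2+3$, even for budgeted players. For $k=1$ and fixed $\delta\ge4$, it is PPAD-complete even for two-rate players.*

We reduce from Pure-Circuit, which is PPAD-complete [18, Theorem 2.1]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ so that the following hold.

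- *NOR gate with inputs $x,y$ and output $z$.* If both inputs are $0$, then $z$ is $1$. If some input is $1$, then $z$ is $0$.
- *PURIFY gate with input $x$ and outputs $y,z$.* At least one output is $0$ or $1$. If $x$ is $0$ or $1$, then both outputs equal $x$.

The difficulty is that any two players may link, and a player sees only her partner's degree. We use cover contacts to spread the players over widely separated tiers of degrees. Most pairs then become certainly linked or certainly unlinked, and the remaining pairs carry the signals.

**4.1 The construction:** Let $\delta$ be any positive integer. We first turn the circuit into a digraph. A NOR gate contributes the arcs $x\to z$ and $y\to z$. A PURIFY gate contributes new nodes $y',z'$ and the arcs $x\to y'\to y$ and $x\to z'\to z$. Number the arcs leaving each node from $1$, with $x\to y'$ before $x\to z'$.

Let $D$ be the largest out-degree, and put
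$$h=D(\delta+2)+3,\qquad\Delta=h+2\delta+5,\qquad M=2\Delta .$$
Each arc $f$ of the form $x\to z'$ has $p_f=\Delta$, and all other arcs have $p_f=0$. Let $\rho_f=p_f+h+\delta+3$.

There is a group $X_v$ of players for every node $v$, and there are groups $Z_f,R_f,H_f,W_f$ for every arc $f=(v,v')$. Each of the sets $X_v$, $W_f$, $Z_f\cup R_f$ and $H_f$ is a separate ***tier***. Number the tiers from $1$, taking these four kinds in the order just listed. Tier $0$ is empty. Player $i$ belongs to tier $t(i)$ and ***watches*** a tier $\pi(i)<t(i)$, as specified below.

| Group | Size | Watched tier | Lift $o_i$ | Quota $q_i$ | $\bar\alpha_i$ | $\bar\beta_i$ |
|---|---|---|---|---|---|---|
| $X_v$ | $M$ | $0$ | $-(\mathrm{indeg}(v)-1)h$ | none | $0$ | $\bar\alpha_i$ |
| $Z_f$ | $M$ | $X_v$ | $0$ | none | see below | $\bar\alpha_i$ |
| $R_f$ | $M$ | $W_f$ | $\rho_f-h$ | $h$ | $-B$ | $B$ |
| $H_f$ | $h$ | $Z_f\cup R_f$ | $0$ | $M$ | $\rho_f-2$ | $\rho_f+\delta+2$ |
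| $W_f$ | $h$ | $X_{v'}$ | $0$ | $M$ | $-B$ | $B$ |

The members of $Z_f$ are ***readers*** of $v$. If $f$ is the $\ell$-th arc leaving $v$, they are numbered $s=(\ell-1)M+1,\dots,\ell M$, and reader $s$ has $\bar\alpha=s+\ell(\delta+2)$. The number $B$ is $n+\delta+2$ plus the largest absolute value among the lifts and the entries $\bar\alpha_i,\bar\beta_i$ other than $\pm B$.

A pair $ij$ with $t(j)\le t(i)$ is called

- a ***frame*** pair if $t(j)>\pi(i)$;
- ***active*** if $t(j)=\pi(i)$;
- ***forbidden*** if $t(j)<\pi(i)$.

Let $g_i$ be the number of frame pairs containing $i$. Define
$$w_i=3Bt(i)+o_i-g_i,\qquad\alpha_i=3B\pi(i)+\bar\alpha_i,\qquad\beta_i=3B\pi(i)+\bar\beta_i,\qquad b_i=g_i+q_i,$$
with $b_i=n$ for players without a quota. All these numbers are nonnegative. For part (a), they define two-rate players. For part (b), they define budgeted players, and $\beta_i$ is used only in the proof.

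The ***height*** of $i$ is $d_i-3Bt(i)=o_i+e_i-g_i$. In every network, its absolute value is below $B-\delta-2$. This gives three separation properties.

- (S1) If $t(j)<\pi(i)$, then $d_j<\alpha_i-\delta$.
- (S2) If $t(j)>\pi(i)$, then $d_j\ge\beta_i+2$, and $d_j$ exceeds every degree in tier $\pi(i)$ by at least $\delta+2$.
- (S3) If $i\in R_f\cup W_f$ and $t(j)=\pi(i)$, then $\alpha_i+2\le d_j<\beta_i-\delta$.

**4.2 Stable networks solve the circuit:** Fix a network that is stable in the sense of (a) or (b). Say that $i$ ***welcomes*** a non-neighbour $j$ in either of two cases:

1. $e_i<b_i$ and $d_j\ge\alpha_i+2$;
2. $d_j\ge\beta_i$, and $i$ has a neighbour $j'$ with $d_{j'}\le d_j-\delta-2$.

The following lemma is all that we use about stability.

**Lemma 4.** *(i) Every neighbour $j$ of $i$ has $d_j\ge\alpha_i-\delta$.*

*(ii) If $e_i>b_i$, then every neighbour $j$ of $i$ has $d_j\ge\beta_i-\delta$.*

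*(iii) No two players welcome each other.*

*Proof.* Parts (i) and (ii) follow from Observation 1, with (ii) vacuous for budgeted players.

For (iii), a two-rate player strictly gains from merely adding a link to someone she welcomes. Now let two budgeted players $i,j$ welcome each other. They add $ij$, and each of them whose budget is exhausted cuts the neighbour named in case 2. The degree of $j$ does not fall, and the cut made by $j$ costs $i$ at most $1$. So $i$ gains at least $d_j-1-\alpha_i\ge1$ without a cut, and at least $d_j-1-d_{j'}-\delta\ge1$ with one. The same holds for $j$. ∎

**Lemma 5.** *All frame pairs are linked, and no forbidden pair is. Hence every height equals the lift plus the number of active links. Nobody welcomes a member of the tier she watches. Every $i\in R_f\cup W_f$ has exactly $q_i$ active links.*

*Proof.* Forbidden links are excluded by (S1) and Lemma 4(i).

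Call $j$ an *upper partner* of $i$ if $ij$ is a frame pair or $j$ watches the tier of $i$. Upper partners lie in tiers above $\pi(i)$, and all other neighbours of $i$ lie in tier $\pi(i)$. Player $i$ has at most $b_i$ upper partners, because a member of $R_f$, $W_f$ or $H_f$ is watched by $h$, $M$ or $0$ players, respectively.

Suppose that $i$ is not linked to an upper partner $j$. Then either $e_i<b_i$, or $i$ has a neighbour in tier $\pi(i)$. In both cases she welcomes $j$, by (S2). Lemma 4(iii) now shows that frame pairs are linked and that nobody welcomes a member of her watched tier.

Finally, let $i\in R_f\cup W_f$. With more than $q_i$ active links, she would have a neighbour in her watched tier, contradicting (S3) and Lemma 4(ii). That tier has exactly $q_i$ members. So with fewer than $q_i$ active links she would miss one of them, whom she would welcome by (S3). ∎

In particular, all members of $R_f$ have height $\rho_f$. For a reader $j$ of $v$, let $c_j$ be her number of neighbours in $X_v$. The arc $f$ is ***on*** if $c_j\ge p_f+\Delta$ for all $j\in Z_f$, and ***off*** if $c_j\le p_f$ for all $j\in Z_f$. Each arc inverts its signal through a chain of displacements.

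**Lemma 6.** *If $f=(v,v')$ is off, then all links between $W_f$ and $X_{v'}$ are present. If $f$ is on, then none is.*

*Proof.* Let $f$ be off. The heights in $Z_f$ are at most $p_f+h=\rho_f-\delta-3$, so Lemma 4(i) excludes links between $H_f$ and $Z_f$. A member of $H_f$ who missed a member of $R_f$ would be below her quota and would welcome that player. So $H_f$ is completely linked to $R_f$. This uses all $h$ active links of every member of $R_f$. Therefore all $M$ active links of every member of $W_f$ go to $X_{v'}$.

Let $f$ be on. The heights in $Z_f$ are at least $p_f+\Delta=\rho_f+\delta+2$. A member of $H_f$ who missed some $j\in Z_f$ would be below her quota or have a neighbour in $R_f$, and either way she would welcome $j$. So $H_f$ is completely linked to $Z_f$. A further link from $H_f$ to $R_f$ would violate Lemma 4(ii). Hence $R_f$ is completely linked to $W_f$, which uses all active links of $W_f$. ∎

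The ***input*** of $i\in X_v$ is her lift plus her number of links to the groups $W_f$ of arcs entering $v$. Her height is her input plus her number of links to readers of $v$. The readers' costs form a staircase, which amplifies the input.

**Lemma 7.** *Let $i\in X_v$.*

*(i) If her input is at least $h$, she is linked to all readers of $v$.*

*(ii) If her input is at most $0$, she is linked to none of them.*

*(iii) If she is linked to a reader on some arc leaving $v$, she is linked to all readers on earlier arcs leaving $v$.*

*Proof.* (i) Let $s$ be the first reader she misses. Her height is at least $h+s-1=s+D(\delta+2)+2$. So that reader welcomes her, contradicting Lemma 5.

(ii) Let $s$ be the last reader linked to her. Her height is at most $s$, contradicting Lemma 4(i).

(iii) Suppose that she is linked to reader $s'$ on arc $\ell'$, and let $s$ be a reader on arc $\ell<\ell'$. By Lemma 4(i), her height is at least
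$$s'+\ell'(\delta+2)-\delta\ \ge\ s+\ell(\delta+2)+2 .$$
So reader $s$ would welcome her if they were not linked. ∎

*Proof of Theorem 3.* Give node $v$ the value $1$ if all inputs in $X_v$ are at least $h$, the value $0$ if all are at most $0$, and $\bot$ otherwise.

By Lemma 7 and $M=2\Delta$, a node of value $1$ has all its outgoing arcs on, and a node of value $0$ has them all off. By Lemma 6 and the choice of lifts, a node has value $1$ if all its incoming arcs are off, and value $0$ if some incoming arc is on.

Thus the NOR gates are satisfied. A PURIFY gate with input $0$ or $1$ is satisfied too, since each output is obtained by two inversions.

Now consider a PURIFY gate with an arbitrary input. If $x\to y'$ is on, then $y$ has value $1$. Otherwise some reader on that arc has $c_j<\Delta$. By Lemma 7(iii), so do all readers on $x\to z'$. That arc is then off, and $z$ has value $0$. Hence the values solve the circuit.

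The game has $n\le K\delta$ players, where the integer $K$ is polynomial in the size of the circuit. All its parameters are polynomial in $K$ and $\delta$. A constant severance cost is handled by rounding it up to a positive integer. For the other case, choose $\delta=K^{\lceil1/\varepsilon\rceil}$ in the construction. Then $n^{1-\varepsilon}\le K\delta^{1-\varepsilon}\le\delta$, so a network that is stable at severance cost $n^{1-\varepsilon}$ is stable at cost $\delta$. ∎

## 5 An Algorithm for Aligned Hiders

A more cautious hider will often also allow herself fewer contacts. Call budgeted players ***aligned*** if they can be numbered so that
$$\alpha_1\le\dots\le\alpha_n,\qquad b_1\ge\dots\ge b_n,\qquad w_1\ge\dots\ge w_n .$$
This includes any $\alpha$s with a common budget and no cover contacts.

**Algorithm 1.**

1. Scan the pairs $(i,j)$ with $i<j$ in lexicographic order, and link a pair if neither player has exhausted her budget. Call the result $\Gamma$.
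2. Start from $G_0=\Gamma$. Let $A_{t+1}$ consist of the pairs $ij$ with $d_j(G_t)\ge\alpha_i$ and $d_i(G_t)\ge\alpha_j$, and let $G_{t+1}=\Gamma\cap A_{t+1}$. Return the network once it stops changing.

The second step is the deletion procedure of [1], started from $\Gamma$ instead of the complete graph.

**Theorem 4.** *For aligned budgeted players, Algorithm 1 runs in polynomial time. Its output is $(1,0)$-stable, and it is $(2,\delta)$-stable for every $\delta>0$.*

**Example 1.** With a common budget $b$ and no cover contacts, $\Gamma$ consists of cliques on consecutive blocks of $b+1$ players, the last possibly smaller. The second step shrinks each block to a clique and isolated players. So the hiders form separate cells.

The condition $\delta>0$ is needed. Three players with $\alpha_i=0$, $b_i=1$ and $w_i=0$ have no $(2,0)$-stable network, since a linked player loses nothing by switching to the lonely one.

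*Proof.* Call a network *acceptable* if $d_j\ge\alpha_i$ whenever $i$ and $j$ are adjacent. By induction, the networks $G_t$ decrease and contain every acceptable subnetwork of $\Gamma$. So after at most $\binom n2+1$ rounds, the algorithm returns the largest acceptable subnetwork $G$ of $\Gamma$.

In the first step, every player meets her potential partners in increasing order. Hence:

(∗) If $ij\notin\Gamma$, then one of the two players has exhausted her budget in $\Gamma$ on neighbours that all precede the other player.

Call a set of pairs *closed* if, together with $ij$, it contains $ij'$ for all $j'<j$ with $j'\ne i$. The set $A_0$ of all pairs is closed. We claim that if $A_t$ is closed, then $G_t=\Gamma\cap A_t$ satisfies:

(∗∗) If $j'<j$ and $e_{j'}<b_{j'}$, then every neighbour $i\neq j'$ of $j$ is a neighbour of $j'$.

Indeed, $ij'\in A_t$. Suppose that $ij'\notin\Gamma$. The player in (∗) cannot be $i$, who has the neighbour $j>j'$. So $j'$ has $b_{j'}$ neighbours in $\Gamma$ that precede $i$. All these links lie in $A_t$ by closedness, contradicting $e_{j'}<b_{j'}$.

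Alignment and (∗∗) give $d_1\ge\dots\ge d_n$ in $G_t$, so $A_{t+1}$ is closed. By induction, $G$ satisfies (∗∗) and has nonincreasing degrees.

Since $G$ is acceptable, cuts alone give nobody a positive gain. Suppose that $i$ and $j$ add a link, possibly with cuts, and neither loses. Then $d_j+1\ge\alpha_i$ and $d_i+1\ge\alpha_j$. So $G+ij$ is acceptable, and $ij\notin\Gamma$ by the maximality of $G$.

By (∗), we may assume that $i$ has $b_i$ neighbours $j'<j$ in $\Gamma$. Each has $d_{j'}\ge d_j$ and $\alpha_{j'}\le\alpha_j$, so $G+ij'$ is acceptable and hence $ij'\in G$. Thus the budget of $i$ is exhausted in $G$. This proves $(1,0)$-stability, and it shows that $i$ must cut some neighbour $j'<j$.

Let $d'_j$ be the degree of $j$ after the deviation. If $e_{j'}=b_{j'}$, then $d'_j\le w_j+b_j\le d_{j'}$. Otherwise (∗∗) applies, and $i$ is a neighbour of $j'$ but not of $j$, so $d'_j\le d_j+1\le d_{j'}$. In both cases, $i$ gains at most $d'_j-d_{j'}-\delta<0$, a contradiction. ∎

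## 6 Related Work

**6.1 Hiding and utilities:** The game and its linear theory are due to Polevoy and Michalak [1]. Nikoletseas et al. [11] use the sum of the neighbours' degrees in a game of unilateral swaps, which has an exact potential. De la Haye et al. [12] count distinct nodes within distance two, again with unilateral links. Our utilities are a heterogeneous version of the local spillover games of Goyal and Joshi [4], in the case where payoffs are concave in one's own links and a partner's links are complements.

**6.2 Existence of stable networks:** For indivisible links, existence is known under potential-type conditions [5, 6], and when utilities are convex in one's own links and links are strategic complements [7]. These conditions yield exactly stable networks, so by Theorem 2 they cannot cover our class. Sadler [8] studies increasing marginal costs with swaps and obtains existence from conditions on the players' rankings of partners. Here the ranking changes with the network.

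Fixed-point arguments give pairwise stable *weighted* networks [9], and a related notion of stability under budget constraints [10]. Theorem 1 instead produces an ordinary graph that respects every budget. To our knowledge, neither this guarantee nor the matching PPAD-hardness was known for degree-based network formation.

**6.3 Matching and rounding:** With fixed reputations, our problem resembles stable roommates with globally ranked pairs [13]. The plan of rounding a fractional stable solution is familiar from Nguyen and Vohra [14], who perturb capacities. Csáji [24] shows that finding their near-feasible outcome is PPAD-hard. The exchange behind Lemma 3 is the standard one for degree sequences as jump systems [15]. Rounding into boxes is studied by Lovász [16], and the weighted exchange property by Murota [17].

**6.4 Complexity:** Theorem 3 builds on Pure-Circuit [18]. In Theorem 2, encoding the sets of an exact cover by distinct group sizes follows an idea from anonymous hedonic games [23].

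## 7 Summary & Policy Recommendations

With convex costs, the hiders' game can lose all its exactly stable networks. A severance cost that depends only on the coalition size restores existence. With cover contacts, even a far larger cost leaves the search PPAD-hard.

**7.1 Advising the hiders:** A group that commits to a small penalty for dropping a contact always has an arrangement that no pair wants to upset. Aligned budgeted hiders can compute one by Algorithm 1. For general budgets and cover contacts, no polynomial-time procedure always finds one, unless every problem in PPAD is solvable in polynomial time.

**7.2 Advising the seeker:** By Example 1, the absence of one large clique does not rule out a stable network of budgeted hiders. A different test needs no knowledge of the costs. Suppose that $ii'$ and $jj'$ are links between players, $ij$ is not a link, and
$$d_j\ge d_{i'}+\delta+2,\qquad d_i\ge d_{j'}+\delta+2 .$$
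As in Lemma 4(iii), both $i$ and $j$ gain by replacing these partners with each other. So this pattern occurs in no $(2,\delta)$-stable network.

## 8 Discussion & Future Work

Our PPAD-hardness proof needs cover contacts, whereas Theorem 2 does not. The complexity of finding a $(2,4)$-stable network without cover contacts remains open. We also do not know the least severance cost that guarantees a pairwise Nash stable network, beyond the bounds $1/2$ and $4$, or whether the cost must grow with the coalition size.

Finally, we have not modelled introductions between passive neighbours. They make the value of a link depend on which other links a player holds, so the potential of Section 3 does not apply to them directly.

## Appendix A. Omitted Proofs

We first prove the rounding Lemma 3.

*Proof.* We begin with an exchange between two networks $G,G'$ such that $|e_i(G)-e_i(G')|\ge2$ for some player $i$.

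At every vertex $v$, pair as many incident edges of $G\setminus G'$ as possible with incident edges of $G'\setminus G$. Exactly $|e_v(G)-e_v(G')|$ edges remain unpaired at $v$, all from the network in which $v$ has more links. Leave $i$ along an edge that is unpaired at $i$. On reaching a vertex, continue along the mate of the arriving edge, and stop when that edge has no mate there. This traces a trail ending at some vertex $j$. Move every edge of the trail to the other network.

If $j\ne i$, the two values of $e_i$ each move one step towards the other's old value, and so do the two values of $e_j$. If $j=i$, the two values of $e_i$ each move two steps. Nothing changes at other vertices.

So at every vertex, the two new values lie between the old ones and have the same sum. Therefore the sum of any convex function of them does not increase. The multiset of edges is preserved, and the cost terms of $\Phi_r$ are convex in each $e_v$. Hence $\Phi_r(G)+\Phi_r(G')$ does not decrease.

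Now let $z_i=\lfloor x_i\rfloor$, and let $\psi(G)$ be the sum over $i$ of the distance from $e_i(G)$ to $[z_i,z_i+1]$. Suppose that $\psi(G_1)>0$, and choose $i$ with $e_i(G_1)$ outside this interval. Since the average of $e_i$ is $x_i$, one of the following holds.

- $e_i(G_1)\ge z_i+2$, and some $G_t$ has $e_i(G_t)\le z_i$.
- $e_i(G_1)\le z_i-1$, and some $G_t$ has $e_i(G_t)\ge z_i+1$.

Apply the exchange to $G_1$ and $G_t$ at $i$. It preserves all the averages.

If $j\ne i$, the distance at $i$ falls by one in $G_1$ and does not rise in $G_t$. The two distances at $j$ do not rise in total, by convexity. So $\sum_t\psi(G_t)$ falls. If $j=i$, then $\sum_t\psi(G_t)$ does not rise, by convexity, and $\psi(G_1)$ falls.

Thus the pair of nonnegative integers $\big(\sum_t\psi(G_t),\,\psi(G_1)\big)$ decreases lexicographically. Since $\psi\le n^2$, we reach $\psi(G_1)=0$ after $O(Ln^4)$ exchanges. ∎

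Next, we prove the membership in PPAD stated in Theorem 1.

*Proof.* We use two known results.

1. A maximum-weight subgraph subject to upper bounds on the degrees can be found in polynomial time [22, Chapter 33].
2. Suppose that a self-map of a box is computable in polynomial time at rational points and has a Lipschitz constant of polynomial bit length. Then finding a rational point that it moves by at most a given positive rational tolerance is in PPAD [19, 20].

After costs are truncated at $A$, all arguments of $\varphi$ are bounded by a polynomial in the input size. So $\Phi_r$ can be evaluated exactly in polynomial time, and $\Lambda$ can be chosen with polynomial bit length.

To maximise $\Phi_r$, give each pair $ij$ the weight $\varphi(r_i+r_j)$. Attach to every player $i$ a further $n-1$ pendant edges, with weights $\varphi(r_i+a_i(\ell))$ for $\ell=1,\dots,n-1$, and bound her total number of edges by $n-1$. If she has $e_i$ links to players, it is optimal to use the pendant edges with $\ell>e_i$. The total weight is then $\Phi_r(G)$ plus a constant. By the first result, a deterministic polynomial-time algorithm supplies the maximisers $G_v$.

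A Kuhn simplex containing a given point is found by sorting the point's fractional grid coordinates. So evaluating $\Psi$ takes $n+1$ calls to this algorithm. The map $\Psi$ has Lipschitz constant at most $4L\Lambda n^2$. By the second result, finding $r$ with $\|\Psi(r)-r\|_\infty\le1/8$ is in PPAD.

The proof of Theorem 1 turns any such $r$ into a stable network. This takes polynomial time, by Lemma 3 and $L=8n^2$. ∎
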